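\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{statement}{Statement}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{LambdaRank Has No Objective:\\ Cycles, Hardness, and Arbitrary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we answer a question that has accompanied LambdaRank and LambdaMART since their introduction: do their hand-designed updates minimize some loss, and do they converge? In general, they do neither. Stochastic smoothing and partial integration were developed to differentiate ranking metrics. Applied to the updates themselves, they reveal a curl that is generated by ties, and we show that the training data can program this curl. We construct a dataset with four distinct documents on which both algorithms cycle forever, with constant or non-summable decaying learning rates. We prove that finding an approximate stationary point of the updates is PPAD-hard, whichever algorithm is used. Finally, we show that for Gaussian features the labels alone can make LambdaRank follow \emph{any} polynomial vector field on an attracting sphere, chosen independently of the target metric. The results hold for NDCG, MRR, MAP, and ERR, and the first two also cover the main LambdaLoss variants.
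\end{abstract}

\section{Introduction}

Ranking models are evaluated by metrics such as Normalized Discounted Cumulative Gain (NDCG), Mean Reciprocal Rank (MRR), Mean Average Precision (MAP), and Expected Reciprocal Rank (ERR). These metrics see the scores only through their order, so their gradients carry no information. LambdaRank~\citep{burges2006} avoids the difficulty by prescribing the update directly. Each pair of documents receives a logistic force, multiplied by the change in the metric that exchanging the two would cause. The resulting vectors are called \emph{lambdas}. The boosted version, LambdaMART~\citep{wu2010,burges2010}, is a standard ranking method of gradient boosting libraries.

The lambdas were introduced as the gradient of an \emph{implicit} loss, and it has remained unclear whether the algorithm minimizes anything. Experiments suggest that it reaches local optima of the metric~\citep{donmez2009}. \citet{wang2018} proposed a loss and an expectation-maximization interpretation, but that loss is not differentiable, and later analyses still have to assume that a proper loss exists~\citep{bruch2021,bruch2023}. To our knowledge, there is neither a general convergence proof nor a counterexample.

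Our goal is to settle this question. A preliminary calculation uses the key idea of StochasticRank~\citep{ustimenko2020}: once a scale-free discrete function is smoothed by noise, each partial derivative is a sum of jumps along the corresponding coordinate. We apply this idea to the pair weights of LambdaRank and compute the \emph{curl} of the smoothed lambdas (Theorem~\ref{thm:curl}). Only one kind of jump survives: when a relevant document crosses an irrelevant one, the force on a \emph{third} document changes abruptly.

A nonzero curl is compatible with convergence, so most of our work goes into finding out what this jump can do. It turns out to be a switch, and switches can be wired into arbitrary bipartite threshold networks (Lemma~\ref{lem:sim}). We obtain three main results.
\begin{itemize}
\item \textbf{Cycles.} There is a dataset on which the lambdas are bounded away from zero everywhere, and LambdaRank and LambdaMART pass through four rankings forever (Theorem~\ref{thm:cycle}). No function that is bounded below, continuous or not, satisfies a descent inequality for them.
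\item \textbf{Hardness.} Finding an approximate stationary point of the lambdas is PPAD-hard (Theorem~\ref{thm:ppad}). For the gradient of a Lipschitz loss, the same task takes randomized polynomial time.
\item \textbf{Arbitrary dynamics.} With Gaussian features, the landscape of the metric and the dynamics of LambdaRank can be prescribed exactly and independently, up to a scale factor (Theorem~\ref{thm:universal}). For instance, LambdaRank can be chaotic, or can perform steepest \emph{descent} of NDCG.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the setting. We compute the curl in Section~\ref{sec:smoothing} and build the networks in Section~\ref{sec:networks}. Section~\ref{sec:cycles} deals with cycles and hardness, Section~\ref{sec:universal} with arbitrary dynamics, and Section~\ref{sec:conclusion} discusses the scope of the results. The longer proofs are in the appendix.

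\section{Related Work}\label{sec:related}

\textbf{Implicit losses.} \citet{burges2006} discuss when prescribed updates come from a loss, using the symmetry of the Jacobian; see also \citet{burges2010}. LambdaRank passes this test inside each region where the ranking is fixed. \citet{yue2007} and \citet{donmez2009} give empirical evidence that it is locally optimal for the metric. \citet{wang2018} take as its loss the logistic loss with the current pair weights, relate that loss to the metric by an upper bound, and derive the new weights NDCG-Loss2 and NDCG-Loss2++. These methods are now often described as majorization-minimization procedures~\citep{ustimenko2020,lyzhin2023}. The upper bounds are not in question here. What fails is the descent property that normally accompanies such procedures (Corollary~\ref{cor:descent}).

\textbf{Known defects.} The closest negative observations are due to \citet{bruch2021}, who points out that the loss of \citet{wang2018} is not differentiable, and \citet{marcuzzi2023}, who show that a more relevant document can receive a smaller push than a less relevant one. Neither observation prevents convergence. Inconsistency results for convex surrogates~\citep{duchi2010,calauzenes2012} concern a different issue, since there a loss exists and its minimizer is wrong.

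\textbf{Smoothing.} Noise is added to the scores in SoftRank~\citep{taylor2008} and, for LambdaMART, by \citet{bruch2020}. The class of scale-free discrete functions and the jump formula for their smoothed derivatives, called Coordinate Conditional Sampling, are taken from \citet{ustimenko2020}. \citet{lyzhin2023} use this formula to compare the pairs of documents that different algorithms take into account.

\textbf{Other learning dynamics.} \citet{nota2020} use an asymmetric Jacobian to show that a common policy update is not a gradient. Oscillating threshold networks are classical~\citep{glass1978}. Theorem~\ref{thm:universal} is in the spirit of the universality results of \citet{smale1976} for competing species and of \citet{andrade2021} for replicator dynamics.

\section{Problem Formalization}\label{sec:setup}

\subsection{Lambdas}

A query consists of $n$ documents with features $x_1,\dots,x_n\in\R^m$ and scores $z_i=\langle x_i,\theta\rangle$. Let $p_i$ be the position of document $i$ when the scores are sorted in decreasing order. Ties are resolved by a fixed order of the documents.\footnote{Theorems~\ref{thm:curl} and~\ref{thm:universal} do not depend on the tie rule. Under any other rule, Theorem~\ref{thm:cycle}(i) holds at all points with distinct scores.}

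Restricting the data only strengthens a negative result, so each of our queries has exactly one relevant document. A metric is then described by numbers $D_1>D_2\ge D_3\ge\dots$, where $D_p$ is its value when the relevant document has position $p$. For NDCG we have $D_p=1/\log_2(1+p)$, and NDCG@$k$ replaces this by $0$ for $p>k$. For MRR, MAP, and ERR, $D_p$ is proportional to $1/p$.

Let $\rho(t)=1/(1+e^t)$. If document $i$ is relevant, the vector of lambdas is
\begin{equation}\label{eq:lambda}
\lambda(z)=\sum_{j\ne i} w_{p_ip_j}\,\rho(z_i-z_j)\,(e_i-e_j).
\end{equation}
LambdaRank uses the weights $w_{pq}=|D_p-D_q|$. Outside Section~\ref{sec:universal}, we allow any weights $w_{pq}=w_{qp}\ge0$ with $w_{12}>0$. Constant weights give RankNet~\citep{burges2005}. NDCG-Loss2 uses $w_{pq}=D_{|p-q|}-D_{|p-q|+1}$, and NDCG-Loss2++ adds $\mu$ times these weights to those of LambdaRank.

\begin{definition}
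Let $A=w_{13}-w_{23}$ and $B=w_{13}-w_{12}$. The weights are \emph{rank-sensitive} iff $A\neq0$ and $B\ne0$.
\end{definition}

For LambdaRank, $A=D_1-D_2$ and $B=D_2-D_3$. Hence its weights are rank-sensitive for NDCG@$k$ with $k\ge2$, MRR, MAP, and ERR. So are those of NDCG-Loss2 ($A=B\approx-0.24$) and of NDCG-Loss2++ with the usual $\mu=5$ ($A\approx-0.82$, $B\approx-1.06$).

Let $\mathcal M(\theta)$ be the expected metric and $\Lambda(\theta)=\E\sum_j\lambda_j(z)x_j$. For a finite dataset, the expectation is the average over its $N$ queries. LambdaRank iterates
\begin{equation}\label{eq:rank}
\theta_{t+1}=\theta_t+\eta_t\Lambda(\theta_t).
\end{equation}

\subsection{Tabular Model}

We call a dataset \emph{tabular} if every feature vector is a basis vector. There are then $m$ distinct documents, called \emph{items}, and $\theta_i$ is the score of item $i$. This model can express any scores, so its failures cannot be blamed on limited capacity. We use only queries with two or three distinct items and write them as $(i;j)$ and $(i;j,k)$, with the relevant item first.

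If every tree gives each item its own leaf, LambdaMART makes the Newton step
\begin{equation}\label{eq:mart}
\theta_{t+1,i}=\theta_{t,i}+\eta_t\,\Lambda_i(\theta_t)/H_i(\theta_t).
\end{equation}
Here $NH_i$ is the sum of $w\,\rho(t)\rho(-t)$ over all pairs in~\eqref{eq:lambda}, over all queries, that contain item $i$, where $w$ and $t$ are the weight and the score difference of the pair.

\subsection{Stationary Points}

The field $\Lambda$ is discontinuous, so an algorithm may come to rest at a point where opposite updates cancel. The following notion, modeled on \citet{goldstein1977}, allows for this.

\begin{definition}
A point $\theta$ is \emph{$(\sigma,\epsilon)$-stationary} iff there is a random vector $\theta'$ with $\|\theta'-\theta\|_\infty\le\sigma$ almost surely and $\|\E\Lambda(\theta')\|_\infty\le\epsilon$.
\end{definition}

\begin{statement}\label{st:exist}
Every finite dataset has a $(\sigma,\epsilon)$-stationary point for all $\sigma,\epsilon>0$.
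\end{statement}

This follows from Brouwer's theorem (Appendix~\ref{app:exist}).

\section{Stochastic Smoothing of Lambdas}\label{sec:smoothing}

\subsection{The Curl}

The weights in~\eqref{eq:lambda} are piecewise constant and invariant under positive scaling of $z$. Their ordinary derivatives vanish, which is why the Jacobian of $\lambda$ is symmetric away from ties. Smoothing recovers what this calculation misses.

Consider one query with three documents, the first of which is relevant. Let $Z=z+\sigma\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_3)$, and let $\lambda^\sigma(z)=\E\lambda(Z)$. Denote the density of $\mathcal N(0,\sigma^2)$ by $\varphi_\sigma$, and put
\[
\psi(t)=\rho(t)\big(A\,\one_{\{t>0\}}-B\,\one_{\{t<0\}}\big).
\]

\begin{theorem}\label{thm:curl}
For every $\sigma>0$,
\begin{equation}\label{eq:curl}
\frac{\partial\lambda_2^\sigma}{\partial z_3}-\frac{\partial\lambda_3^\sigma}{\partial z_2}
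=\E\big[\psi(Z_1-Z_2)\varphi_\sigma(Z_1-z_3)-\psi(Z_1-Z_3)\varphi_\sigma(Z_1-z_2)\big].
\end{equation}
Moreover, the following are equivalent: (i) $w_{12}=w_{13}=w_{23}$; (ii) $\lambda$ is almost everywhere the gradient of a locally Lipschitz function; (iii) $\lambda^\sigma$ is a gradient for some $\sigma>0$.
\end{theorem}

The proof is in Appendix~\ref{app:curl}. Thus, for three documents only RankNet has a Lipschitz loss, and no amount of Gaussian noise gives one to the other methods. Formula~\eqref{eq:curl} also locates the obstruction. When document $3$ crosses the relevant document, the force on document $2$ jumps by $\psi$, although document $2$ takes no part in the tie.

\subsection{Why the Curl Is Not Enough}

A field with nonzero curl can still have a Lyapunov function, and for well-specified labels the lambdas do.

\begin{statement}\label{st:well}
Suppose that the features are integrable and document $i$ is the relevant one with probability $q_i\propto\exp\langle x_i,\theta^*\rangle$. Then $\langle\Lambda(\theta),\theta-\theta^*\rangle\le0$ for all $\theta$.
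\end{statement}
\begin{proof}
Let $t=\langle x_i-x_j,\theta\rangle$ and $t^*=\langle x_i-x_j,\theta^*\rangle$. Then $q_i\rho(t)-q_j\rho(-t)=(q_i+q_j)(\rho(t)-\rho(t^*))$. Hence the pair $\{i,j\}$ contributes $w_{p_ip_j}(q_i+q_j)(\rho(t)-\rho(t^*))(t-t^*)\le0$.
\end{proof}

To disprove convergence, we therefore need data on which the jumps govern the motion.

\section{From Jumps to Threshold Networks}\label{sec:networks}

In this section and the next, the weights are rank-sensitive and the data are tabular. We normalize $w_{12}=1$, which rescales the learning rate in~\eqref{eq:rank} and does not affect~\eqref{eq:mart}. Implicit constants may depend on the weights. For claims about running time, we assume that $w_{13}$ and $w_{23}$ are polynomial-time computable reals, as they are in all the examples above.

\subsection{Scale-Free Limit}

For a query $\xi$, let $\lambda_\xi(\theta)\in\R^m$ be its lambdas, and let $\gamma_\xi(\theta)=\lim_{t\to0_+}\lambda_\xi(t\theta)$. This limit replaces $\rho$ by $1/2$, so $\gamma_\xi$ depends only on the ranking. By the symmetry of the weights,
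\begin{equation}\label{eq:cancel}
\gamma_{(i;j)}+\gamma_{(j;i)}=0,\qquad \gamma_{(i;j,k)}+\gamma_{(j;i,k)}+\gamma_{(k;i,j)}=0.
\end{equation}
In effect, we can subtract queries as well as add them.

\begin{definition}
A \emph{threshold network} consists of a vertex set $V=V_1\sqcup V_2$ with $|V_1|=|V_2|$, a vector $b\in\mathbb Q^V$, and a matrix $W\in\mathbb Q^{V\times V}$. All entries lie in $[-3,3]$, and $W_{vu}=0$ whenever $u\ne v$ belong to the same part.
\end{definition}

We represent each vertex $v$ by two items $v$ and $v'$, so $m=2|V|$. Let $\chi_v=1$ if $v$ is ranked above $v'$, and $\chi_v=-1$ otherwise. Let $\ell_i=1$ for the items of $V_1$ and $\ell_i=-1$ for the items of $V_2$. We write
\[
d_v=e_v-e_{v'},\qquad (\Delta s)_v=\tfrac12(s_v-s_{v'}),\qquad \Omega=\{s\in\R^m:\ell_is_i>0\ \ \forall i\}.
\]
On $\Omega$, all items of $V_1$ are ranked above all items of $V_2$.

\begin{lemma}\label{lem:gadget}
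For every threshold network, there are coefficients $a_\xi\ge0$ with sum $\mathcal O(m^2)$ such that
\[
\sum_\xi a_\xi\gamma_\xi=\sum_{v}(b+W\chi)_v\,d_v\quad\text{on }\Omega.
\]
\end{lemma}
\begin{proof}
Let $c_u=A/4$ for $u\in V_1$ and $c_u=-B/4$ for $u\in V_2$, so that $c_u\ne0$. Take an item $j$ from the part not containing $u$, and consider the list $\{u,u',j\}$ on $\Omega$. The pair $\{u,u'\}$ has constant weight. If $u\in V_1$, the pair $\{u,j\}$ has weight $w_{13}$ for $\chi_u=1$ and $w_{23}$ for $\chi_u=-1$. If $u\in V_2$, these weights are $w_{12}$ and $w_{13}$. In both cases $\{u,j\}$ has weight $\mathrm{const}+2c_u\chi_u$, and likewise $\{u',j\}$ has weight $\mathrm{const}-2c_u\chi_u$. Hence
\[
\gamma_{(u;u',j)}=\mathrm{const}+c_u\chi_u(e_u-e_j),\qquad
\gamma_{(j;u,u')}=\mathrm{const}-c_u\chi_ud_u.
\]
The second identity supplies the diagonal of $W$. The first supplies the other entries, because for a vertex $v$ of the opposite part
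\[
\gamma_{(u;u',v')}-\gamma_{(u;u',v)}=\mathrm{const}+c_u\chi_ud_v.
\]
What remains is a constant vector with zero sum and $\ell_1$-norm $\mathcal O(m^2)$, and it is a combination of the fields $\gamma_{(i;j)}=(e_i-e_j)/2$. Finally,~\eqref{eq:cancel} removes negative coefficients and at most doubles the sum of their absolute values.
\end{proof}

\subsection{Simulation by a Dataset}

To pass from the limit to the true lambdas, we add many pair queries with both labelings. They act as springs that keep all score differences small. Let $\osc(s)=\max_is_i-\min_is_i$, and let $\bar\theta$ be the mean coordinate of $\theta$.

\begin{lemma}\label{lem:sim}
For every threshold network and $\delta\in(0,1/20]$, there are integers $C$, $R\ge C+2$, $J\ge1/\delta$, and $P_0$, a list of queries $\mathcal Q$, and a field $g:\R^m\to\R^m$ depending only on the ranking, such that
\begin{equation}\label{eq:g}
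\|g\|_\infty\le C\ \text{ and }\ \min_i\ell_ig_i\ge3\ \text{ everywhere},\qquad \Delta g=b+W\chi\ \text{ on }\Omega.
\end{equation}
For any integer $P\ge P_0$, form a dataset from $\mathcal Q$ and $P$ copies of every query $(i;j)$, and put
\[
\kappa=\frac{2J}{Pm},\qquad s=\frac{\theta-\bar\theta\one}{\kappa},\qquad F=\frac NJ\Lambda(\theta).
\]
Then:
\begin{enumerate}
\item[(a)] if $\osc(s)\le2R$, then $\|F+s-g(s)\|_\infty\le\delta$;
\item[(b)] if $\osc(s)\ge R$ and $s_i\ge\max_js_j-1$, then $F_i\le-1$.
\end{enumerate}
The four integers and the length of $\mathcal Q$ are polynomial in $m$ and $1/\delta$. The integers and $\mathcal Q$ can be computed in time polynomial in $1/\delta$ and the size of the network.
\end{lemma}

We prove this in Appendix~\ref{app:sim}. Informally, the differences $y=\Delta s$ obey $\dot y\approx-y+b+W\sgn y$, and $W$ need not be symmetric.

\section{Cycles and Hardness}\label{sec:cycles}

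\subsection{Cycles}

We take two vertices, one trying to agree with the other and one trying to disagree. A positive diagonal of $W$ keeps them from settling in a tie.

\begin{theorem}\label{thm:cycle}
For any rank-sensitive weights and any metric, there is a finite dataset on four items with the following properties.
\begin{enumerate}
\item[(i)] $\inf_{\theta\in\R^4}\|\Lambda(\theta)\|_\infty>0$.
\item[(ii)] Let $\theta_0=0$, $\eta_t\in(0,1/2]$, and $\sum_t\eta_t=\infty$. For both LambdaRank~\eqref{eq:rank} and LambdaMART~\eqref{eq:mart}, the rankings at times $t\ge1$ go around a cycle of four rankings infinitely many times. Neither $\theta_t$ nor $\mathcal M(\theta_t)$ converges.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cycle}. The dataset does not depend on the learning rates, so the cycle is not caused by overshooting.

Let $\mathcal S_\theta(\theta')$ be the average over queries of $\sum_jw_{p_ip_j}\log(1+e^{\theta'_j-\theta'_i})$, where $i$ is the relevant item and the positions are frozen at $\theta$. This is the surrogate used in the majorization-minimization view of LambdaRank.

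\begin{corollary}\label{cor:descent}
For the dataset of Theorem~\ref{thm:cycle}, no function $\mathcal C:\R^4\to\R$ that is bounded below satisfies either of the following:
\begin{enumerate}
\item[(i)] for some $\eta,c>0$ and all $\theta$, \ $\mathcal C(\theta+\eta\Lambda(\theta))\le\mathcal C(\theta)-c\|\Lambda(\theta)\|_2^2$;
\item[(ii)] for all $\theta$ and $\theta'$, \ $\mathcal C(\theta')-\mathcal C(\theta)\le\mathcal S_\theta(\theta')-\mathcal S_\theta(\theta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), each step would decrease $\mathcal C$ by at least a fixed amount. Since $\nabla\mathcal S_\theta(\theta)=-\Lambda(\theta)$ and the Hessians of the functions $\mathcal S_\theta$ are uniformly bounded, (ii) implies (i) for small $\eta$.
\end{proof}

\subsection{Hardness}

Stationary points exist by Statement~\ref{st:exist}, so one might hope to reach them by averaging, momentum, or a better second-order step. The next theorem, proven in Appendix~\ref{app:ppad}, applies to all such methods at once.

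\begin{theorem}\label{thm:ppad}
Fix any rank-sensitive weights. Given a tabular dataset of $N$ queries with at most three documents each, it is PPAD-hard to find a $(1/N,1/N)$-stationary point.
\end{theorem}

The solver has to output only a rational point $\theta$, without the distribution of $\theta'$. For comparison, suppose that $-\Lambda$ were the gradient of a Lipschitz loss with a polynomially bounded initial optimality gap. Then randomized first-order methods would find such a point in polynomially many steps~\citep{zhang2020}.

\section{Arbitrary Dynamics}\label{sec:universal}

The datasets above have short lists and repeated documents. We now show that neither is essential. Let $n\ge3$ and $m\ge2$, take the LambdaRank weights $w_{pq}=|D_p-D_q|$, and assume that
\begin{equation}\label{eq:top}
D_1-D_2\ne D_{n-1}-D_n.
\end{equation}
This holds for MRR, MAP, ERR, and NDCG@$k$ with any $k$. The features $X=(x_1,\dots,x_n)$ are independent $\mathcal N(0,I_m)$ vectors. We choose only the probability $q_i(X)$ that document $i$ is the relevant one. A linear ranker is determined by the direction of $\theta$, so the natural state space is the unit sphere $S\subset\R^m$.

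\begin{theorem}\label{thm:universal}
Let $U$ be any polynomial on $\R^m$, and let $G$ be any polynomial vector field tangent to $S$. There are label probabilities $q_i(X)\in[\frac1{2n},\frac3{2n}]$ and constants $c,r_*>0$ such that, for all $u\in S$ and $r>0$,
\[
\mathcal M(ru)=\mathrm{const}+c\,U(u),\qquad
\Lambda(r_*u)=c\,G(u),\qquad
\sgn\langle\Lambda(ru),u\rangle=\sgn(r_*-r).
\]
In particular, the sphere $r_*S$ is invariant for the flow $\dot\theta=\Lambda(\theta)$ and attracts every trajectory with $\theta(0)\ne0$.
\end{theorem}

The proof (Appendix~\ref{app:universal}) is by duality. Scale-freeness separates the metric from the lambdas, and the jump across a tie shows that no nonzero linear functional annihilates all attainable pairs. Rotational symmetry then turns approximation into equality.

\begin{corollary}\label{cor:examples}
For suitable label probabilities, each of the following occurs.
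\begin{enumerate}
\item[(i)] On the attracting sphere, LambdaRank is the steepest descent flow of the metric, and all trajectories but one converge to the worst linear ranker.
\item[(ii)] On an open hemisphere, LambdaRank reproduces any given polynomial system in $\R^{m-1}$, up to a change of coordinates and time. For $m=4$, this includes the Lorenz system.
\item[(iii)] If $m$ is even, the field $\Lambda_N$ of an i.i.d.\ sample of $N$ queries satisfies $\inf_{\theta\ne0}\|\Lambda_N(\theta)\|_2\ge c'$ for a constant $c'>0$, with probability tending to one as $N\to\infty$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have shown that LambdaRank and LambdaMART are not minimization procedures in general. They can cycle, their stationary points are as hard to find as Nash equilibria, and the LambdaRank flow can be unrelated to the target metric. All three effects come from one jump at ties, which also appears in the curl computed by smoothing and partial integration.

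These are worst-case results. Our constructions use noisy labels, the constant $c$ in Theorem~\ref{thm:universal} can be small, and we make no claim that cycles occur on standard benchmarks. The results do show that a convergence guarantee must either restrict the data, as in Statement~\ref{st:well}, or change the update, for example to the true gradient of a smoothed loss.

\appendix
\section*{Appendix}

\begin{table}[h]
\caption{Notation.}
\centering
\small
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$D_p$, $w_{pq}$ & Metric value at position $p$; weight of a pair of positions\\
$A$, $B$ & Jumps of the weights at ties\\
$\lambda_\xi$, $\gamma_\xi$ & Lambdas of a query; their scale-free limit\\
$\Lambda$, $\mathcal M$ & Expected update; expected metric\\
$s$, $F$ & Rescaled scores; rescaled update\\
$\chi_v$, $y_v=(\Delta s)_v$ & Order and half-difference of the items $v$, $v'$\\
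$\ell$, $\Omega$ & Levels of the items; region where the levels are separated\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Statement~\ref{st:exist}}\label{app:exist}

Let $\theta'$ be uniform on the cube of radius $\sigma$ around $\theta$, and let $\bar\Lambda(\theta)=\E\Lambda(\theta')$. This field is bounded and continuous. By Brouwer's theorem, for each $\nu>0$ there is a point with $\bar\Lambda(\theta)=\nu\theta$. Since $t\rho(t)\le1$, the product $\langle\Lambda(\theta'),\theta'\rangle$ is bounded above. As $\Lambda$ and $\theta'-\theta$ are bounded, we get $\nu\|\theta\|_2^2=\langle\bar\Lambda(\theta),\theta\rangle\le K$ with $K$ independent of $\nu$. Therefore $\|\bar\Lambda(\theta)\|_2\le\sqrt{K\nu}$, which is at most $\epsilon$ for small $\nu$. \qed

\section{Proof of Theorem~\ref{thm:curl}}\label{app:curl}

Let $Z_-=\min(Z_1,Z_2)$ and $Z_+=\max(Z_1,Z_2)$. As $Z_3$ increases, the weight of the pair $\{1,2\}$ takes the values $w_{12}$, $w_{13}$, and $w_{23}$ in turn. Hence, almost surely,
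\[
\lambda_2(Z)=-\rho(Z_1-Z_2)\big(w_{12}+B\,\one_{\{Z_3>Z_-\}}-A\,\one_{\{Z_3>Z_+\}}\big).
\]
This is a step function of $Z_3$. As in Coordinate Conditional Sampling, we first integrate over $\varepsilon_3$ and then differentiate:
\[
\frac{\partial\lambda_2^\sigma}{\partial z_3}=\E\,\rho(Z_1-Z_2)\big(A\varphi_\sigma(Z_+-z_3)-B\varphi_\sigma(Z_--z_3)\big).
\]
The breaking point $Z_1$ contributes $\E\,\psi(Z_1-Z_2)\varphi_\sigma(Z_1-z_3)$. With $\bar\psi(t)=\rho(t)(A\one_{\{t<0\}}-B\one_{\{t>0\}})$, the breaking point $Z_2$ contributes
\[
\int_\R\E\,\bar\psi(Z_1-t)\,\varphi_\sigma(t-z_2)\,\varphi_\sigma(t-z_3)\,\mathrm dt.
\]
This expression is symmetric in $z_2$ and $z_3$. It cancels when we exchange the indices $2$ and $3$ and subtract, which gives~\eqref{eq:curl}.

If (i) holds, $\lambda$ is the negative gradient of the RankNet loss, so (ii) holds. If (ii) holds, the potential is globally Lipschitz because $\lambda$ is bounded. Its Gaussian smoothing is then a potential for $\lambda^\sigma$, so (iii) holds. Finally, (iii) implies that~\eqref{eq:curl} vanishes identically. Its right-hand side is the Gaussian convolution of the tempered distribution
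\[
\psi(z_1-z_2)\,\delta_0(z_1-z_3)-\psi(z_1-z_3)\,\delta_0(z_1-z_2),
\]
where $\delta_0$ is the Dirac mass. This convolution is injective, since the Fourier transform of a Gaussian has no zeros. The two terms are measures with densities on different planes, so each of them vanishes. Thus $A=B=0$, which is (i). \qed

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\paragraph{The field $g$.}
Let $g^0$ be the combination from Lemma~\ref{lem:gadget}, regarded as a field on all of $\R^m$. Let $w_*=\max(w_{12},w_{13},w_{23})$. Each $\lambda_\xi$ and $\gamma_\xi$ has sup-norm at most $2w_*$, so $\|g^0\|_\infty\le C_0$ for an integer $C_0=\mathcal O(m^2)$. Put $g=g^0+(C_0+3)\ell$. The vector $\ell$ has zero sum, so pair queries produce it. Thus $g=\sum_\xi a_\xi\gamma_\xi$ with new coefficients $a_\xi\ge0$ whose sum is $\mathcal O(m^3)$. Choose polynomially bounded integers
\[
C\ge2w_*\Big(1+\sum_\xi a_\xi\Big),\qquad R=2m(C+2)+1,\qquad J\ge\frac{4w_*m^3}{\delta},\qquad P_0\ge\frac{12JR^2}{m\delta}.
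\]
Since $\Delta\ell=0$, all claims in~\eqref{eq:g} hold. Also, $\kappa\le\delta/(6R^2)$ for $P\ge P_0$.

\paragraph{The list $\mathcal Q$.}
There are at most $m^3$ different queries. Let $\mathcal Q$ contain $k_\xi\ge0$ copies of $\xi$, where $|k_\xi-Ja_\xi|\le1$. The coefficients $a_\xi$ are explicit and are needed only to inverse polynomial accuracy, so this takes polynomial time. Let $\tilde g(\theta)=J^{-1}\sum_\xi k_\xi\lambda_\xi(\theta)$. Using $\sum_\xi k_\xi/J\le1+\sum_\xi a_\xi$ and $|\rho(t)-1/2|\le|t|/4$, we get
\begin{equation}\label{eq:tilde}
\|\tilde g(\theta)\|_\infty\le C,\qquad\|\tilde g(\theta)-g(s)\|_\infty\le\frac\delta2+\frac{C\kappa\osc(s)}4.
\end{equation}
Since $\rho(t)-\rho(-t)=-\tanh(t/2)$ and $P/J=2/(m\kappa)$, the field of the whole dataset is
\begin{equation}\label{eq:F}
F_i=\tilde g_i(\theta)-\frac2{m\kappa}\sum_j\tanh\frac{\kappa(s_i-s_j)}2.
\end{equation}

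\paragraph{Part (a).}
The arguments of $\tanh$ are at most $\kappa R\le1$ in absolute value, and $|\tanh t-t|\le t^2$ on $[-1,1]$. As $\sum_js_j=0$, the subtracted term in~\eqref{eq:F} differs from $s_i$ by at most $2\kappa R^2$. By~\eqref{eq:tilde}, the total error is at most $\delta/2+C\kappa R/2+2\kappa R^2\le\delta/2+3\kappa R^2\le\delta$.

\paragraph{Part (b).}
In the sum in~\eqref{eq:F}, the item with the lowest score contributes at least $\tanh(\kappa(R-1)/2)\ge\kappa(R-1)/4$. Each other item contributes at least $-\kappa/2$. Hence $F_i\le C-(R-1)/(2m)+1=-1$. \qed

\section{Cycles and Hardness}

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

Apply Lemma~\ref{lem:sim} with $V_1=\{1\}$, $V_2=\{2\}$, $\delta=1/20$, and
\[
b=0,\qquad W=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.
\]
Here $m=4$, and on $\Omega$ the ranking is determined by $\chi$. If the metric has the same value for $\chi=(1,1)$ and $\chi=(-1,1)$, add one more query $(1;1')$. The two values are now different, because $D_1\ne D_2$. The extra query changes each coordinate of $F=N\Lambda/J$ by at most $1/J\le\delta$. So (a) holds with the error $2\delta$, and (b) holds with the bound $-1+\delta$. The number $P$ is chosen below.

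\paragraph{Part (i).}
Let $y=\Delta s$, so that $\chi_vy_v=|y_v|$. If $\osc(s)\ge R$, then some $F_i\le-1+\delta$. Otherwise (a) applies. If $s\notin\Omega$, then $\ell_is_i\le0$ for some $i$, and $\ell_iF_i\ge3-2\delta$. If $s\in\Omega$, we use
\[
\chi_1(W\chi)_1=1-2\chi_1\chi_2,\qquad\chi_2(W\chi)_2=1+2\chi_1\chi_2.
\]
One of these numbers equals $-1$, and for that vertex $\chi_v(\Delta F)_v\le-|y_v|-1+2\delta$. In all cases $\|F\|_\infty\ge1/2$.

\paragraph{A common form of the two algorithms.}
We claim that for large $P$, whenever $\osc(s_t)\le2R$,
\begin{equation}\label{eq:step}
s_{t+1}=(1-\tau_t)s_t+\tau_t\big(g(s_t)+\zeta_t\big),\qquad\|\zeta_t\|_\infty\le\tfrac14,
\end{equation}
where $\tau_t\in(0,1)$ is a fixed multiple of $\eta_t$.

For LambdaRank, the coordinates of $F$ sum to zero, so $s_{t+1}=s_t+\tau_tF$ with $\tau_t=\eta_tJ/(N\kappa)=2P\eta_t/N$. Since $N\ge12P$, we have $\tau_t\le\eta_t/6$, and (a) gives~\eqref{eq:step}.

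For LambdaMART, let $P\to\infty$ with $\mathcal Q$, $C$, $R$, and $J$ fixed. Then $\kappa=J/(2P)\to0$, and uniformly over $\osc(s)\le2R$,
\[
NH_i=2P\sum_{j\ne i}\rho(\theta_i-\theta_j)\rho(\theta_j-\theta_i)+\mathcal O(1)=\frac{3P}2\,(1+o(1)).
\]
Therefore $\Lambda_i/(\kappa H_i)=\frac43F_i\,(1+o(1))$. By (a), $F$ is bounded independently of $P$. After centering, we get $s_{t+1}=s_t+\tau_t(F+o(1))$ with $\tau_t=4\eta_t/3\le2/3$. We fix $P$ so that the last $o(1)$ term has sup-norm at most $1/10$, and~\eqref{eq:step} follows.

\paragraph{Part (ii).}
We have $s_0=0$. By induction,~\eqref{eq:step} and~\eqref{eq:g} give $\|s_t\|_\infty\le C+1\le R$, so~\eqref{eq:step} holds at all times. They also give $\ell_is_{t+1,i}\ge(1-\tau_t)\ell_is_{t,i}+2\tau_t$, so $s_t\in\Omega$ for all $t\ge1$. Thus, for $t\ge1$,
\begin{equation}\label{eq:y}
y_{t+1}=(1-\tau_t)y_t+\tau_t(W\chi_t+\Delta\zeta_t),\qquad\|\Delta\zeta_t\|_\infty\le\tfrac14.
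\end{equation}
While $\chi_t=(1,1)$, we have $W\chi_t=(-1,3)$. Hence $y_{t+1,2}>0$ and $y_{t+1,1}\le y_{t,1}-3\tau_t/4$. Since $\sum_t\tau_t=\infty$, the state changes after finitely many steps, and it changes to $(-1,1)$. The matrix $W$ commutes with the rotation by a right angle, so the same argument applies to the other three states. We obtain the endless cycle
\[
(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).
\]
In particular, $\mathcal M(\theta_t)$ takes two different values infinitely often.

Finally, $\langle\chi,W\chi\rangle=2$ for every sign vector $\chi$, so~\eqref{eq:y} implies
\[
\|y_{t+1}\|_1\ge\langle\chi_t,y_{t+1}\rangle\ge(1-\tau_t)\|y_t\|_1+\tfrac32\tau_t.
\]
Hence $\liminf_t\|y_t\|_1\ge3/2$. A limit of $y_t$ would belong to all four closed quadrants and so would be zero. Therefore $y_t$ does not converge, and neither does $\theta_t$. \qed

\subsection{Proof of Theorem~\ref{thm:ppad}}\label{app:ppad}

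In a polymatrix game, the players are the vertices of a graph and each edge carries a two-player game with payoffs in $[0,1]$. A player uses the same strategy on all incident edges and receives the sum of the payoffs. We use Theorem~1 of \citet{rubinstein2018}: for some constant $\epsilon_0>0$, finding an $\epsilon_0$-approximate Nash equilibrium is PPAD-complete for bipartite polymatrix games of degree three with two actions per player.

Take such a game, and add isolated players to make its two parts equal in size. Name the actions $\pm1$, and let $\pi_v\in[-1,1]$ be the mean action of player $v$. The advantage of action $1$ over action $-1$ for this player is an affine function $(b+W\pi)_v$, and $(b,W)$ is a threshold network. Apply Lemma~\ref{lem:sim} with $P=P_0$ and a rational constant $\delta\le\min(1/20,\epsilon_0/4)$. This takes polynomial time.

Let $\theta$ be $(1/N,1/N)$-stationary with witness $\theta'$, and let $s$ and $s'$ be the rescaled vectors. Since $N\ge Pm(m-1)$,
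\[
\|s'-s\|_\infty\le\frac2{N\kappa}=\frac{Pm}{NJ}\le\delta,\qquad\|\E F(\theta')\|_\infty\le\frac1J\le\delta.
\]
Suppose that $\osc(s)\ge R+1$, and let $i$ maximize $s_i$. Then (b) gives $F_i(\theta')\le-1$ almost surely, a contradiction. Hence $\osc(s')\le R+2\le2R$, and (a) yields
\[
\|s-\E g(s')\|_\infty\le3\delta.
\]
By~\eqref{eq:g}, $\ell_is'_i\ge3-4\delta>0$ for all $i$, so $s'\in\Omega$ almost surely. Put $y=\Delta s$, and note that $\|\Delta s'-y\|_\infty\le\delta$. It follows that $\pi=\E\chi(s')$ satisfies
\begin{equation}\label{eq:lp}
\pi\in[-1,1]^V,\qquad\|y-b-W\pi\|_\infty\le3\delta,\qquad\pi_v=\sgn y_v\ \text{ whenever }|y_v|>\delta.
\end{equation}

We are not given $\theta'$. However,~\eqref{eq:lp} is a feasible linear program in $\pi$ whose rational coefficients are computed from $\theta$, so we can find a solution in polynomial time. For any solution, $(b+W\pi)_v>4\delta$ implies $y_v>\delta$ and hence $\pi_v=1$. Similarly, $(b+W\pi)_v<-4\delta$ implies $\pi_v=-1$. So no player can gain more than $4\delta\le\epsilon_0$ by deviating, and $\pi$ is an $\epsilon_0$-approximate Nash equilibrium. \qed

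\section{Arbitrary Dynamics}\label{app:universal}

\subsection{Attainable Metrics and Fields}

For $u\in S$, let $p_j$ be the positions induced by the scores $\langle x_j,u\rangle$. For $r\ge0$, define
\[
M_{X,i}(u)=D_{p_i},\qquad
\Lambda^r_{X,i}(u)=\sum_{j\ne i}w_{p_ip_j}\,\rho\big(r\langle x_i-x_j,u\rangle\big)(x_i-x_j).
\]
For $r>0$, these are the metric and the update at $\theta=ru$ when document $i$ is relevant. The case $r=0$ is the scale-free limit. As in~\eqref{eq:cancel},
\begin{equation}\label{eq:sums}
\sum_iM_{X,i}=\sum_{p\le n}D_p,\qquad\sum_i\Lambda^0_{X,i}=0.
\end{equation}
Let $\mathcal F$ be the space of bounded measurable maps $X\mapsto f(X)\in\R^n$ with $\sum_if_i=0$. Let $\mathcal H=L^2_0(S)\oplus L^2(S;\R^m)$, where $L^2_0$ consists of the functions with zero mean. Define $T_r:\mathcal F\to\mathcal H$ by
\[
T_rf=\E\sum_if_i(X)\big(M_{X,i}-\overline{M}_{X,i},\ \Lambda^r_{X,i}\big),
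\]
where the bar denotes the mean over $S$. For each $u$, ties have probability zero, so $T_rf$ is continuous on $S$ by dominated convergence.

We need the injectivity of the hemispherical transform on odd functions, which goes back to Funk~\citep[see][]{rubin1999}. It states that if $h\in L^2(S)$ and $\int_Sh(u)\sgn\langle y,u\rangle\,\mathrm du=0$ for all $y\ne0$, then $h(u)=h(-u)$ almost everywhere. For $m=2$, this holds because all odd Fourier coefficients of a square wave are nonzero.

\begin{lemma}\label{lem:dense}
For every $r\ge0$, the image of $T_r$ is dense in $\mathcal H$.
\end{lemma}
\begin{proof}
Let $(h_0,h_1)\in\mathcal H$ be orthogonal to the image. Testing with maps of the form $f=\phi(X)(e_i-e_j)$, we see that
\[
I_i(X)=\langle h_0,M_{X,i}\rangle+\langle h_1,\Lambda^r_{X,i}\rangle
\]
does not depend on $i$ for almost every $X$. By dominated convergence, $I_i$ is continuous at every $X$ with pairwise distinct points. So the same holds for all such $X$.

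\emph{Separation by scale.} For $t>0$, we have $I_i(tX)=\langle h_0,M_{X,i}\rangle+t\langle h_1,\Lambda^{tr}_{X,i}\rangle$. Letting $t\to0$ shows that the first term does not depend on $i$. Then neither does the second. Dividing it by $t$ and letting $t\to0$ gives the same conclusion for $\langle h_1,\Lambda^0_{X,i}\rangle$. By~\eqref{eq:sums}, and since $h_0$ has zero mean,
\begin{equation}\label{eq:zero}
\langle h_0,M_{X,1}\rangle=0,\qquad\langle h_1,\Lambda^0_{X,1}\rangle=0.
\end{equation}

\emph{The jump at a tie.} Fix $x,y\ne0$ and distinct vectors $v_3,\dots,v_n$. Take $x_1=x$, $x_2=x-ty$, and $x_j=tv_j$ for $j\ge3$, and let $t\to0_+$. For almost every $u$, documents $1$ and $2$ eventually occupy the first two positions if $\langle x,u\rangle>0$, and the last two if $\langle x,u\rangle<0$. Document $1$ is the higher of them iff $\langle y,u\rangle>0$. Moreover, $\Lambda^0_{X,1}(u)$ tends to $\frac x2\sum_{j\ge3}w_{p_1p_j}$.

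Let $\alpha=D_1-D_2$ and $\beta=D_{n-1}-D_n$. Moving document $1$ above document $2$ changes the metric by $\alpha$ at the top of the list and by $\beta$ at the bottom. It changes the last sum of weights by $(n-2)\alpha$ and by $-(n-2)\beta$, respectively. We pass to the limit in~\eqref{eq:zero} for $y$ and for $-y$ and subtract. Writing $\one_\pm$ for the indicator of $\pm\langle x,u\rangle>0$, we obtain
\begin{align*}
\int_Sh_0(u)\,(\alpha\one_++\beta\one_-)\sgn\langle y,u\rangle\,\mathrm du&=0,\\
\int_S\langle h_1(u),x\rangle\,(\alpha\one_+-\beta\one_-)\sgn\langle y,u\rangle\,\mathrm du&=0.
\end{align*}
Since $y$ is arbitrary, the functions multiplying the sign are even. So, for almost every $u$ with $\langle x,u\rangle>0$,
\[
\alpha h_0(u)=\beta h_0(-u),\qquad\langle\alpha h_1(u)+\beta h_1(-u),x\rangle=0.
\]
Letting $x$ range over a countable dense set, we get $\alpha h_0(u)=\beta h_0(-u)$ and $\alpha h_1(u)=-\beta h_1(-u)$ almost everywhere. Applying each identity twice gives $(\alpha^2-\beta^2)(h_0,h_1)=0$. As $\alpha,\beta\ge0$, condition~\eqref{eq:top} forces $(h_0,h_1)=0$.
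\end{proof}

The orthogonal group $O(m)$ acts on $\mathcal F$ and $\mathcal H$ by
\[
(Qf)(X)=f(Q^{-1}x_1,\dots,Q^{-1}x_n),\qquad(Qh)(u)=\big(h_0(Q^{-1}u),\,Qh_1(Q^{-1}u)\big).
\]
The Gaussian law is invariant, so $T_r$ commutes with these actions.

\begin{lemma}\label{lem:exact}
For every $r\ge0$, the image of $T_r$ contains all polynomial elements of $\mathcal H$.
\end{lemma}
\begin{proof}
We use two standard facts about compact groups~\citep[see][]{brocker1985}. First, $L^2(S)\oplus L^2(S;\R^m)$ is induced from a finite-dimensional representation of $O(m-1)$. By Frobenius reciprocity, every isotypic component of $\mathcal H$ is therefore finite-dimensional. Second, the orthogonal projection onto such a component has the form $\Pi=\int k(Q)\,Q\,\mathrm dQ$, where $\mathrm dQ$ is the Haar measure and $k$ is a bounded real function, namely a multiple of the character.

The same integral maps $\mathcal F$ to itself, and $\Pi T_rf=T_r\Pi f$. So $\Pi T_r\mathcal F$ is a linear subspace of the image. By Lemma~\ref{lem:dense}, it is dense in a finite-dimensional component, and hence equals that component. Polynomial elements of bounded degree form a finite-dimensional invariant subspace, which lies in a finite sum of components.
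\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

Consider any positive label probabilities, and put $t_{ij}=\langle x_i-x_j,u\rangle$. The radial component of the field is
\[
\langle\Lambda(ru),u\rangle=\E\sum_iq_i(X)\sum_{j\ne i}w_{p_ip_j}\,t_{ij}\,\rho(rt_{ij}).
\]
For $t\ne0$, the function $r\mapsto t\rho(rt)$ decreases strictly to $\min(t,0)$. The weights do not depend on $r$, and $w_{1n}>0$. Hence the radial component is continuous and strictly decreasing in $r$, and it is negative for large $r$.

\paragraph{Creating the sphere.}
By Lemma~\ref{lem:exact}, some $f\in\mathcal F$ satisfies $(T_0f)(u)=(0,u)$. The right-hand side is $O(m)$-invariant, so we may average $f$ over the group. After rescaling, we get an invariant $f^0$ with $|f^0_i|\le1/(4n)$ and $(T_0f^0)(u)=(0,c_0u)$, where $c_0>0$.

For the probabilities $1/n+f^0_i$, symmetry implies that the metric is constant on $S$ and that $\Lambda(ru)=a(r)u$ for a scalar function $a$. By~\eqref{eq:sums}, $a(0_+)=c_0>0$. By the previous paragraph on the radial component, $a$ has a zero $r_*>0$.

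\paragraph{Prescribing the dynamics.}
By Lemma~\ref{lem:exact}, there is $f^1\in\mathcal F$ with $T_{r_*}f^1=(U-\overline U,G)$. Both sides are continuous, so they agree at every point. Choose $c>0$ with $c|f^1_i|\le1/(4n)$, and set
\[
q_i=1/n+f^0_i+cf^1_i.
\]
The metric and the field are linear in $q$, so $\mathcal M(ru)=\mathrm{const}+cU(u)$ and $\Lambda(r_*u)=cG(u)$. Since $G$ is tangent to $S$, the radial component vanishes at $r_*$. By strict monotonicity, its sign is that of $r_*-r$.

Along the flow, the radial component is the derivative of $\|\theta\|_2$, so the distance to $r_*S$ never increases. The field is continuous away from the origin, so its radial component is bounded away from zero on every compact set that avoids the origin and $r_*S$. Hence this distance tends to zero. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

For (i), take $U(u)=u_1$ and $G(u)=u_1u-e_1$, the negative spherical gradient of $U$. Up to a constant time factor, $\dot u_1=u_1^2-1$. So every trajectory except $u\equiv e_1$ tends to $-e_1$, which minimizes the metric.

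For (ii), let $K$ be a polynomial field of degree $k$ on $\R^{m-1}$, and let $\omega=(u_1,\dots,u_{m-1})/u_m$. The field $\widehat K(u)=(u_m^kK(\omega),0)$ is polynomial. Take $G=\widehat K-\langle\widehat K,u\rangle u$. On the hemisphere $u_m>0$, the equation $\dot u=G(u)$ becomes $\dot\omega=u_m^{k-1}K(\omega)$.

For (iii), take $G(u)=(-u_2,u_1,\dots,-u_m,u_{m-1})$, which has no zeros on $S$. Extend $\Lambda^r_{X,i}(u)$ to $r=\infty$ by taking the limit. At each point $(r,u)$ of the compact set $[0,\infty]\times S$, this function is almost surely continuous, and it is dominated by a multiple of $\sum_j\|x_j\|_2$. Under these conditions, its expectation is continuous and its sample means converge uniformly in probability~\citep[Lemma~2.4]{newey1994}. The expectation has a nonzero radial component for $r\ne r_*$, including $r=0$ and $r=\infty$ by monotonicity, and it equals $cG(u)$ for $r=r_*$. Its norm therefore has a positive minimum, and we take $c'$ to be half of that minimum. \qed

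\end{document}
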